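# A Short Proof of Best-Response Convergence in Budgeted α-Fair Kelly Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kelly mechanism divides a resource among agents in proportion to their bids. For α-fair utilities with $\alpha\in\{0,1,2\}$, Mboulou-Moutoubi, Ben Mazziane, De Pellegrini and Altman proved that synchronous best responses converge linearly to the unique Nash equilibrium when the minimum bid exceeds a threshold (with two agents if $\alpha=0$). We give a short proof of their theorem. For $\alpha\in\{1,2\}$, one comparison of optimality conditions shows that every round at least halves the logarithmic distance to equilibrium. The best response is never computed, and both thresholds turn out to be unnecessary. The case $\alpha=0$ follows from one algebraic identity.

**Keywords:** Kelly mechanism, α-fair allocation, best-response dynamics, Thompson metric.

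## 1 Introduction

Networks and computing platforms often share a resource among agents whose preferences are private. Kelly's mechanism [1] collects one bid per agent and allocates proportionally. Preferences are commonly modeled by α-fair utilities [2], which are linear for $\alpha=0$ and logarithmic for $\alpha=1$. The efficiency guarantee of Johari and Tsitsiklis [3] concerns the Nash equilibrium (NE) of the mechanism, so it matters whether simple bidding rules reach an equilibrium, and how fast.

Mboulou-Moutoubi et al. [4, Thm. 1] answered this question for synchronous best responses with $\alpha\in\{0,1,2\}$. For each value of $\alpha$, they solve for the best response, compute its Jacobian, bound an operator norm over the strategy space, and find the minimum bids for which the bound is below one. Their later treatment of logarithmic utilities [5, Thm. 5] also goes through the Jacobian. In related settings, Caballero et al. [6] proved convergence of sequential best responses in network slicing games with $\alpha\in[1,2]$. Ghosh [7] proved convergence of continuous-time best responses in the Kelly mechanism, and contraction results for games where a budget is split among resources. For linear utilities, Ghosh and Goldberg [8] showed that best responses of heterogeneous agents can cycle.

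Our tool is classical: an order-preserving map that scales at most like a power smaller than one contracts Thompson's logarithmic metric [9]. Similar monotonicity and scaling arguments are standard in power control [10, 11]. The closest work in method is that of Dvijotham, Rabani and Schulman [12], who apply this metric to best-response pricing in Fisher markets.

**Contributions.** We observe that, for $\alpha\in\{1,2\}$, raising the bids by a factor of at most $K$ raises each best response by a factor of at most $\sqrt K$. The proof takes a few lines and covers both values of $\alpha$ and the bid constraints at once. It replaces the closed forms, Jacobians, operator norms and threshold calculations used for these cases in [4]. It also gives the rate $1/2$ for any number of agents and any minimum bid. For $\alpha=0$ we keep the max-norm contraction of [4] and verify it by a difference quotient. The only external result we use is Banach's fixed point theorem.

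## 2 Problem formulation

We recall the game $\mathcal G_\alpha$ of [4], played by $n\ge2$ agents.

**Bidding and Allocation.** Agent $i$ pays $\lambda z_i$ for a bid $z_i$, where $\lambda>0$. The payment must lie between a minimum $\epsilon_i>0$ and a budget $c_i\ge\epsilon_i$, so the strategy sets are
$$\mathcal R_i=[\epsilon_i/\lambda,\;c_i/\lambda],\qquad \mathcal R=\mathcal R_1\times\dots\times\mathcal R_n .$$
Write $\epsilon=\min_i\epsilon_i/\lambda$ for the minimum bid and $U=\max_i c_i/\lambda$ for the maximum bid. With a reservation parameter $\delta\ge0$, agent $i$ receives the share
$$x_i(\mathbf z)=\frac{z_i}{z_i+s_{-i}(\mathbf z)},\qquad\text{where}\quad s_{-i}(\mathbf z)=\delta+\sum_{j\ne i}z_j .$$

**Utility Function.** Agent $i$ has a weight $a_i>0$ and the payoff
$$\varphi_i(\mathbf z)=a_iV(x_i(\mathbf z))-\lambda z_i,$$
where $V(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$ and $V(x)=\log x$ for $\alpha=1$. We set $b_i=a_i/\lambda$.

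**Definition 1 (Nash Equilibrium).** A profile $\mathbf z^*\in\mathcal R$ is an NE if each $z_i^*$ maximizes $\varphi_i(\,\cdot\,,\mathbf z^*_{-i})$ over $\mathcal R_i$.

Inequalities between vectors are coordinatewise. The *Thompson metric* on $\mathcal R$ is
$$d(\mathbf z,\mathbf z')=\max_i|\log z_i-\log z_i'| .$$
The set $\mathcal R$ is a closed box in both ordinary and logarithmic coordinates, so it is complete for both $\|\cdot\|_\infty$ and $d$.

## 3 Main Results

Since $V'(x)=x^{-\alpha}$, the marginal payoff of agent $i$ at a bid $y$, against the aggregate $s=s_{-i}$, is
$$\frac{\partial\varphi_i}{\partial z_i}=\lambda\left(\frac{b_i}{g_\alpha(y,s)}-1\right),\qquad g_\alpha(y,s)=\frac{y^\alpha(y+s)^{2-\alpha}}{s}. \tag{1}$$
In the three cases of interest,
$$g_0=\frac{(y+s)^2}{s},\qquad g_1=\frac{y^2}{s}+y,\qquad g_2=\frac{y^2}{s}. \tag{2}$$
Each is strictly increasing in $y$. Hence $\varphi_i$ is strictly concave in $z_i$ and has a unique maximizer $\mathrm{BR}_i(\mathbf z)\in\mathcal R_i$. The NE are exactly the fixed points of $\mathrm{BR}=(\mathrm{BR}_1,\dots,\mathrm{BR}_n)$. The Synchronous Best Response Dynamic (SBRD) is the iteration
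$$\mathbf z(t+1)=\mathrm{BR}(\mathbf z(t)).$$
Any positive initial profile enters $\mathcal R$ after one round, so we take $\mathbf z(0)\in\mathcal R$.

**Lemma 1 (Square-Root Rule).** *Let $\alpha\in\{1,2\}$, $K\ge1$ and $\mathbf z,\mathbf z'\in\mathcal R$. Then*
$$\mathbf z\le K\mathbf z'\quad\Longrightarrow\quad \mathrm{BR}(\mathbf z)\le\sqrt K\;\mathrm{BR}(\mathbf z').$$

*Proof.* Let $s,s'$ be the aggregates that agent $i$ faces at $\mathbf z,\mathbf z'$, and let $y,y'$ be the corresponding best responses. As $\delta\le K\delta$, we have $s\le Ks'$.

Suppose that $y>\sqrt K\,y'$. Then $y>y'$ and $y^2/s>y'^2/s'$, so (2) gives $g_\alpha(y,s)>g_\alpha(y',s')$. But $y>y'$ also means that $y$ can be lowered and $y'$ can be raised within $\mathcal R_i$. Neither move is profitable, so (1) gives $g_\alpha(y,s)\le b_i\le g_\alpha(y',s')$, a contradiction. ∎

**Theorem 1 (SBRD Convergence).** *In each of the following cases, $\mathcal G_\alpha$ has a unique NE $\mathbf z^*$, and the SBRD converges to it linearly from every initial profile.*

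1. *For $\alpha\in\{1,2\}$, any $n\ge 2$ and any $\epsilon>0$,*
$$d(\mathbf z(t+1),\mathbf z^*)\le\tfrac12\,d(\mathbf z(t),\mathbf z^*),\qquad \|\mathbf z(t)-\mathbf z^*\|_\infty\le 2^{-t}\,U\,d(\mathbf z(0),\mathbf z^*). \tag{3}$$
2. *For $\alpha=0$, $n=2$ and $\epsilon>\frac{\max(a_1,a_2)}{16\lambda}-\delta$, there is a constant $q<1$ such that*
$$\|\mathbf z(t+1)-\mathbf z^*\|_\infty\le q\,\|\mathbf z(t)-\mathbf z^*\|_\infty. \tag{4}$$

This contains [4, Thm. 1]: the hypothesis for $\alpha=0$ is the same, and the thresholds on $\epsilon$ for $\alpha=1$ and $\alpha=2$ are dropped. The proof is in the Appendix. Case 1 is Lemma 1 read on a logarithmic scale.

**Remarks.** None of the following is used in the proof.

(a) *The error also decreases in a norm at every round.* In case 1, let $\|\mathbf v\|_*=\max_i|v_i|/z_i^*$. For $\mathbf z\in\mathcal R$, put $r=\|\mathbf z-\mathbf z^*\|_*$ and $m=\max\{1-r,\epsilon/U\}$. Then $m\mathbf z^*\le\mathbf z\le(1+r)\mathbf z^*$, so Lemma 1 gives $\sqrt m\,\mathbf z^*\le\mathrm{BR}(\mathbf z)\le\sqrt{1+r}\,\mathbf z^*$. Since $\sqrt{1+r}-1\le r/2$ and $1-\sqrt m\le r/(1+\sqrt m)$,
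$$\|\mathrm{BR}(\mathbf z)-\mathbf z^*\|_*\le\frac{\|\mathbf z-\mathbf z^*\|_*}{1+\sqrt{\epsilon/U}} .$$

(b) *A zero minimum bid is harmless if $\delta>0$.* Bids are assumed positive in [4], but the thresholds there allow $\epsilon=0$ when $\delta$ is large. For $\alpha=0$ our proof is unchanged. For $\alpha\in\{1,2\}$ we have $g_\alpha(y,s)\le y^2/\delta+y$, so (1) is positive for all small $y>0$, uniformly in $s\ge\delta$. As budgets are positive, all best responses exceed some $\eta>0$. Forbidding bids below $\eta$ changes neither the best responses nor the equilibria, and Theorem 1 applies from round 1.

(c) *The same metric handles every $\alpha>1/2$,* the range in which [4] observed convergence numerically. With $x=y/(y+s)$ and $D=\alpha(1-x)+2x$, formula (1) gives
$$\frac{\partial\log g_\alpha}{\partial\log y}=D,\qquad \frac{\partial\log g_\alpha}{\partial\log s}=1-D .$$
Since $D$ lies between $\alpha$ and $2$, the equation $g_\alpha(y,s)=b_i$ has a unique root $y(s)>0$, whose projection onto $\mathcal R_i$ is the best response. By implicit differentiation, $\log y$ has slope $1-1/D$ as a function of $\log s$. Neither the projection nor the map $\mathbf z\mapsto s_{-i}(\mathbf z)$ increases logarithmic distances. Thus $\mathrm{BR}$ contracts $d$ by the factor $\max\{1/2,\,|1-1/\alpha|\}<1$.

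## 4 Numerical examples

The following examples are computed by hand.

**Proportional and Minimum Potential Delay Fairness ($\alpha=1,2$).** The simulations of [4] use $\lambda=1$, $a_1=100$, $\delta=0.1$, $\epsilon=10^{-3}$, $U=4000$ and $z_i(0)=1$. Already for $n=2$, the thresholds of [4] would require $\epsilon>12$ for $\alpha=1$ and $\epsilon>24.9$ for $\alpha=2$. Theorem 1 does cover these runs. Here $d(\mathbf z(0),\mathbf z^*)\le\log4000<8.3$, so by (3) every bid is within $10^{-5}$ of equilibrium after 32 rounds, for every $n$.

The factor $1/2$ cannot be improved for $\alpha=2$. Take $\delta=0$ and identical agents with $b_i=b$, whose bid interval contains $z^*=(n-1)b$ in its interior. Equal bids evolve by $z(t+1)=\sqrt{z^*z(t)}$, which halves $d$ exactly.

**Efficiency Maximization ($\alpha=0$).** Here some hypothesis is necessary. Take $n=2$, $\delta=0$, $(b_1,b_2)=(100,16)$ and $\mathcal R_1=\mathcal R_2=[1,20]$. By the best-response formula in the Appendix, $z_2(0)=1$ leads to
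$$z_1(1)=9,\qquad z_2(2)=3,\qquad z_1(3)=10\sqrt3-3,\qquad z_2(4)=1,$$
so the SBRD does not converge.

## 5 Conclusion

For $\alpha\in\{1,2\}$, uniqueness of the equilibrium and linear convergence of the SBRD both follow from the square-root rule. The minimum-bid thresholds of [4] for these cases come from comparing bids by their differences, and they disappear when bids are compared by their ratios. For $\alpha\le1/2$, we have not determined the exact set of parameters for which the SBRD converges.

## 6 Appendix: Proof of Theorem 1

*Proof.* By Banach's theorem, a self-map of a nonempty complete metric space with Lipschitz constant below one has exactly one fixed point. It therefore suffices to show that $\mathrm{BR}$ is such a map. The rates follow by applying the Lipschitz bound to $\mathbf z(t)$ and $\mathbf z^*$. Let $\mathbf z,\mathbf z'\in\mathcal R$.

1. **Case $\alpha\in\{1,2\}$.** With $K=e^{d(\mathbf z,\mathbf z')}$ we have $\mathbf z\le K\mathbf z'$ and $\mathbf z'\le K\mathbf z$. Applying Lemma 1 to both inequalities gives
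$$d(\mathrm{BR}(\mathbf z),\mathrm{BR}(\mathbf z'))\le\log\sqrt K=\tfrac12\,d(\mathbf z,\mathbf z').$$
This proves (3), because $|u-v|\le U|\log u-\log v|$ for $u,v\in(0,U]$.

2. **Case $\alpha=0$, $n=2$.** By (1) and (2), the marginal payoff has the sign of $\sqrt{b_is}-s-y$, so the best response to $s$ is the projection of $\sqrt{b_is}-s$ onto $\mathcal R_i$. Let $j$ be the other agent, $s=z_j+\delta$ and $s'=z_j'+\delta$. Projection does not increase distances, so
$$|\mathrm{BR}_i(\mathbf z)-\mathrm{BR}_i(\mathbf z')|\le\left|\sqrt{b_is}-\sqrt{b_is'}-(s-s')\right|=\left|\frac{\sqrt{b_i}}{\sqrt s+\sqrt{s'}}-1\right|\,|z_j-z_j'| .$$
By hypothesis $s,s'\ge\epsilon+\delta>b_i/16$, so the fraction lies in $(0,2)$. The coefficient of $|z_j-z_j'|$ is thus below one, and it is continuous on the compact set $\mathcal R\times\mathcal R$. Its maximum over this set and over $i\in\{1,2\}$ is a Lipschitz constant $q<1$ for $\mathrm{BR}$ in $\|\cdot\|_\infty$. This proves (4). ∎
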